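# Ranks Without a Link: Hybrid Multi-armed Bandits with Offline Comparisons of Realized Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preferences can speed up a multi-armed bandit (MAB) when a known link function ties them to the mean rewards. We ask what they are worth when they only report which of several realized rewards was larger. Consider $K$ arms with arbitrary continuous reward distributions on $[0,1]$, a horizon $T$, and a sufficiently large offline log. We show that the answer depends on how many outcomes are ranked together:

1. Pairwise comparisons do not help: the minimax regret remains $\Theta(\min\{T,\sqrt{KT}\})$.
2. With rankings of three outcomes it is $\tilde\Theta(\min\{\sqrt{KT},\,K^{1/8}T^{5/8},\,T^{5/7}\})$.
3. A single ranking of all logged outcomes gives the full-information rate $O(\sqrt{T\log K})$, which rankings of no fixed length can match.

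For the third setting we also determine, up to a factor $\sqrt{\log K}$, the effect of finite sample size and bias.

## 1 Introduction

In a stochastic MAB, an agent repeatedly pulls one of $K$ arms and collects a random reward. Without prior data, the worst-case regret over $T\ge K$ rounds has order $\sqrt{KT}$. He et al. (2025) showed that an offline log of *preferences* can reduce the regret of an agent that observes *rewards* online.

Their analysis assumes the Bradley–Terry (BT) model: up to a known bias, arm $i$ beats arm $j$ with probability $\sigma(\mu_i-\mu_j)$. Their real-data experiments generate preferences differently, by sampling ratings of two arms and recording whose average is higher. The ranked trajectories of Brown et al. (2019), one of their motivating examples, are also comparisons of realized outcomes.

Such data are unchanged by any increasing transformation of the reward scale, although the transformation can change the best arm. This leads to the following question:

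*If offline preferences compare realized rewards, and no link function is assumed, how much online regret can they save?*

Our contributions are as follows.

**Problem Formulation**: We study two kinds of logs. An *$m$-way log* ranks $m$ fresh outcomes at a time. A *pooled log* ranks all offline outcomes together. Neither reveals a reward value.

**Algorithm Design**: We give an elimination algorithm, RankElim, that never needs to pull every arm. It samples from a mixture of arms, uses the log to infer the means of most arms in the mixture, and then gives more weight to the others.

**Theoretical Analysis**: We prove the following minimax rates for large logs. The notation $\tilde\Theta$ hides powers of $\log(KT)$.

| Offline log | Minimax regret |
|---|---|
| Pairs | $\Theta(\min\{T,\sqrt{KT}\})$ |
| Triples, $K\le T^{1/3}$ | $\Theta(\sqrt{KT})$ |
| Triples, $T^{1/3}\le K\le T^{5/7}$ | $\tilde\Theta(K^{1/8}T^{5/8})$ |
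| Triples, $K\ge T^{5/7}$ | $\tilde\Theta(T^{5/7})$ |
| Pooled | $O(\sqrt{T\log K})$ and $\Omega(\sqrt T)$ |

The result for triples is the main technical contribution. It requires no smoothness or parametric form. Its upper bound is information-theoretic, and we do not claim an efficient implementation. The algorithm for pooled logs runs in polynomial time.

## 2 Related Work

**Bandits with Offline Data** Shivaswamy and Joachims (2012), Cheung and Lyu (2024) and Sentenac et al. (2025) study logs of reward values. Preferences are combined with rewards through a parametric model by Agnihotri et al. (2024), He et al. (2025) and Zeng et al. (2026). Wang et al. (2025) avoid a link function but assume that duels and means order the arms consistently. Carlsson et al. (2026) use prior information on the order of the means. Our logs do not determine that order. To our knowledge, no earlier regret bound covers them.

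**Learning from Comparisons of Outcomes** L. Xu et al. (2019) show that pairwise comparisons of realized targets need not identify conditional means. Theorem 2(a) is an elementary regret version of this obstruction. Cherapanamjeri et al. (2026) show that triples, unlike pairs, identify a correlated Gaussian utility model. In our nonparametric model triples do not identify the means, and the new rates arise from combining them with online rewards.

Our use of pooled logs builds on quantile matching in uncoupled regression (Carpentier and Schlüter, 2016). Kane et al. (2017) and Y. Xu et al. (2018) infer many labels from comparisons and a few queried labels. Their learners can label the compared items, whereas ours cannot. Our reweighting step follows Clarkson (1995).

## 3 Preliminaries

An instance $F=(F_1,\dots,F_K)$, with $K\ge2$, consists of the distribution functions of atomless laws on $[0,1]$. Arm $i$ has mean $\mu_i=1-\int_0^1F_i(t)\,dt$. In each round $t\le T$, the agent pulls an arm $A(t)$ and observes an independent reward from $F_{A(t)}$. The horizon is known, and
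$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i-\mu_{A(t)}\Big).$$

An **$m$-way log** has $N$ independent records for every tuple $(i_1,\dots,i_m)\in[K]^m$, with repeated arms allowed. Each record draws independent outcomes from $F_{i_1},\dots,F_{i_m}$ and reports only their order. The value $N=\infty$ means that the ranking probabilities are known exactly. Let $\mathcal R_m(K,T,N)$ be the minimax regret, with the expectation also taken over the log.

Throughout, $c$ and $C$ are positive universal constants whose values may change. For a function $g$ and an interval $I$, we write $g(I)$ for the increment of $g$ over $I$.

### 3.1 Alternative Setting: A Pooled Ranking

A **pooled log** draws $N$ independent outcomes from a law $F_i^{\rm off}$ for each arm. It sorts all $KN$ outcomes and reports only the resulting sequence of arm labels.

We allow bias: after some common increasing rescaling of the offline outcomes,
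$$\sup_t|F_i^{\rm off}(t)-F_i(t)|\le V\qquad\text{for all }i.$$
The rescaling does not affect the log, so we take it to be the identity. Let $\mathcal R_{\rm pool}(K,T,N,V)$ be the minimax regret.

## 4 Bandits with Offline Rankings of Fixed Length

### 4.1 Algorithm

RankElim accesses the log through the following subroutine.

**Definition 1.** A *probe* takes an accuracy $\epsilon$, a set of arms $\mathcal A$, and a strictly positive distribution $\pi$ on $\mathcal A$. It pulls only arms in $\mathcal A$ and returns intervals $(J_i)_{i\in\mathcal A}$. It *succeeds* if $\mu_i\in J_i$ for all $i\in\mathcal A$ and $\pi\{i:|J_i|>\epsilon\}\le0.01$.

---

**Algorithm 1** RankElim

**Require:** a probe and a cost parameter $\kappa\ge1$.

1. Set $\mathcal A=[K]$ and $\epsilon_*=\sqrt{\kappa\log K/T}$.
2. For $\epsilon=1,\frac12,\frac14,\dots$, as long as $\epsilon\ge\epsilon_*$:
   - Set $\delta=(\epsilon_*/\epsilon)^2$, $R=\lceil9\log(K/\delta)\rceil$, and $b_i=0$ for $i\in\mathcal A$.
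   - Call the probe $R$ times, each time with $\pi_i\propto2^{b_i}$. After a call, let $W=\{i:|J_i|>\epsilon\}$. If $\pi(W)\le0.01$, add one to $b_i$ for each $i\in W$.
   - Let $\hat\mu_i$ be the median of the $R$ midpoints of $J_i$. Keep in $\mathcal A$ the arms with $\hat\mu_i\ge\max_{j\in\mathcal A}\hat\mu_j-\epsilon$.
3. Pull any arm of $\mathcal A$ in the remaining rounds.

The algorithm stops as soon as it has made $T$ pulls.

---

**Lemma 1.** *Fix the instance and the log. Suppose that for $\epsilon\in[\epsilon_*,1]$ the probe makes at most $\kappa/\epsilon^2$ pulls. Suppose that, when also $\epsilon\ge\epsilon_0$, it succeeds with probability at least $0.99$ for every $(\mathcal A,\pi)$. Then RankElim, which does not know $\epsilon_0$, satisfies*
$$\mathrm{Reg}(T)\le C\big(\sqrt{\kappa T\log K}+T\epsilon_0\big).$$

We now construct a probe for triples. An outcome of arm $l$ exceeds independent outcomes of arms $i$ and $j$ with probability
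$$q_{ijl}(F)=\int F_iF_j\,dF_l.$$
Triples therefore reveal inner products between the unknown distribution functions.

Let $\mathcal F$ be the set of instances $G$ for which every $q_{ijl}(G)$ is within $T^{-2}$ of its frequency in the log. Fix any $\bar F\in\mathcal F$. Given $(\mathcal A,\pi)$, the kernel
$$\Gamma(i,j)=\sum_l\pi_l\,q_{ijl}(\bar F)$$
defines a positive semidefinite operator on $L^2(\pi)$. Let its eigenvalues be $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $e_1,e_2,\dots$.

Let $n\le T$ be a power of two. For each power of two $D\le\min\{|\mathcal A|,n\}$, define the *block*
$$\Pi_D(i,j)=\sum_{D\le a<2D}e_a(i)e_a(j),\qquad \ell_D(i)=\Pi_D(i,i),\qquad G_{i,D}=\sum_j\pi_j\Pi_D(i,j)G_j.$$
Indices $a>|\mathcal A|$ are omitted. We estimate each block by standard leverage sampling, with design and weights
$$\pi_j^D\propto\pi_j\big(1+\ell_D(j)/D\big),\qquad w_{i,D}(j)=\pi_j\Pi_D(i,j)/\pi_j^D.$$

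For each design $p$ among $\pi$ and the $\pi^D$, the probe draws $n$ arms $A_s\sim p$ independently and observes their rewards $X_s$. For a weight function $w$, put
$$G[w](I)=\sum_jp_jw(j)G_j(I),\qquad \hat F[w](I)=\frac1n\sum_{s=1}^nw(A_s)\mathbf 1\{X_s\in I\}.$$
In particular, $G[w_{i,D}]=G_{i,D}$ under the design $\pi^D$. Let $\Lambda=C\log(2KT)$. An instance $G$ *passes the test* $(p,w)$ if, for every interval $I$,
$$\big|G[w](I)-\hat F[w](I)\big|^2\le\frac\Lambda n\big(G[w^2](I)+\hat F[w^2](I)\big).\tag{1}$$

Let $\mathcal C$ consist of the instances in $\mathcal F$ that pass $(\pi,1)$ and all the tests $(\pi^D,w_{i,D})$ and $(\pi^D,w_{i,D}^2)$. The probe returns the smallest closed interval $J_i$ containing $\{\mu_i(G):G\in\mathcal C\}$. If $\mathcal F$ or $\mathcal C$ is empty, it returns $[0,1]$.

**Lemma 2.** *Let $\rho(n)=\min\{K^{1/8}n^{-3/8},\,n^{-2/7}\}$ and $B=C\Lambda^C$. Suppose $F\in\mathcal F$. With probability at least $0.99$, every $J_i$ contains $\mu_i$, and $\pi\{i:|J_i|>B\rho(n)\}\le0.01$.*

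For accuracy $\epsilon$, we take $n$ to be the smallest power of two that is at least $T(B\rho(T)/\epsilon)^2$. We run RankElim with $\kappa=4TB^2\rho(T)^2\log_2(4T)$.

### 4.2 Theoretical Results

**Theorem 1.** *Given a 3-way log with $N\ge2T^4\log(2KT)$, RankElim satisfies, on every instance,*
$$\mathrm{Reg}(T)\le C\log^C(2KT)\,\min\{K^{1/8}T^{5/8},\,T^{5/7}\}.$$

**Remark 1** (Why triples help). The log nearly fixes the norm of each block $r=F_{i,D}$. A plausible alternative $r+h$ must therefore satisfy $\|h\|^2\approx-2\langle h,r\rangle$. For most arms, $r$ has little energy at coarse scales. The online tests force $h$ to have little energy at fine scales. Their inner product is therefore small, and so is $h$. The proof is in Appendix B.

**Theorem 2** (Regret Lower Bounds). *The following hold for every $N\le\infty$.*

*(a) Pairs:* $\ \mathcal R_2(K,T,N)\ge c\min\{T,\sqrt{KT}\}$.

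*(b) Triples:* $\ \mathcal R_3(K,T,N)\ge c\min\{\sqrt{KT},\,K^{1/8}T^{5/8},\,T^{5/7}\}$.

*(c) Any fixed length: for each $m$ there is $c_m>0$ such that, for every $K$,*
$$\liminf_{T\to\infty}\mathcal R_m(K,T,N)/\sqrt{KT}\ge c_m.$$

The proof is in Appendix C. The MOSS algorithm has regret at most $49\sqrt{KT}$ for rewards in $[0,1]$, with no log (Audibert and Bubeck, 2009). Combining it with Theorems 1 and 2 gives the minimax rates.

**Corollary 1.** *For every $N$, $\mathcal R_2=\Theta(\min\{T,\sqrt{KT}\})$. For $N\ge2T^4\log(2KT)$,*
$$\mathcal R_3=\tilde\Theta\big(\min\{\sqrt{KT},\,K^{1/8}T^{5/8},\,T^{5/7}\}\big).$$

**Remark 2** (Comparison with the BT model). In the hard instances of part (a), every win probability is $1/2$. The log thus fits a BT model perfectly, but its scores are not the mean rewards. This is consistent with He et al. (2025), because a valid bias bound in their sense is then at least of the order of the gap.

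**Remark 3** (Repeated arms are needed). The same instances have identical ranking probabilities for any three *distinct* arms. The gain in Theorem 1 therefore requires triples in which an arm appears twice.

## 5 Bandits with a Pooled Offline Ranking

For a pooled log the probe is much simpler. Let $S_i(k)$ be the fraction of arm $i$'s outcomes that lie among the lowest $k$ entries, for $0\le k\le KN$.

---

**Algorithm 2** Probe for a pooled log

1. Set $\eta=\epsilon/600$. Pull $\lceil3/\eta^2\rceil$ arms drawn independently from $\pi$. Let $\tilde F$ be the empirical distribution function of the rewards.
2. For $t\in[0,1]$, let $k^-(t)$ and $k^+(t)$ be the least and greatest $k$ such that $|\sum_i\pi_iS_i(k)-\tilde F(t)|\le2\eta$. If for some $t$ there is no such $k$, return $J_i=[0,1]$ for all $i$.
3. Return
$$J_i=\Big[1-\int_0^1S_i(k^+(t))\,dt-\eta,\ \ 1-\int_0^1S_i(k^-(t))\,dt+\eta\Big].$$

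---

**Theorem 3.** *(a) With this probe and a universal constant $\kappa$, RankElim satisfies, without knowing $V$,*
$$\mathrm{Reg}(T)\le C\Big(\sqrt{T\log K}+T\sqrt{\log K/N}+TV\Big).$$

*(b) Conversely,*
$$\mathcal R_{\rm pool}(K,T,N,V)\ge c\min\big\{T,\ \sqrt{KT},\ \sqrt T+T/\sqrt N+TV\big\}.$$

*(c) Suppose instead that outcomes are ranked by a continuous latent quality, and that the reward is an unknown nondecreasing function of quality, as with star ratings. Then (a) still holds. For $N\ge T$ and $V=0$, the minimax regret in this model is $\Theta(\min\{T,\sqrt{T\log K}\})$.*

**Remark 4.** The proof is in Appendix D. Together with MOSS, parts (a) and (b) determine $\mathcal R_{\rm pool}$ up to a factor $O(\sqrt{\log K})$. The lower bounds involving $T/\sqrt N$ and $TV$ hold even if the offline values are revealed. Up to that logarithmic factor, erasing all values from a log therefore costs only an additive $\sqrt T$.

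**Remark 5.** Sorting produces a pooled log from $O(KN\log(KN))$ pairwise comparisons. Hence the failure in Theorem 2(a) comes from using each outcome in only one comparison.

## 6 Conclusion

We determined the value of three kinds of offline preference logs when no link function is assumed. Independent pairs give no minimax gain. Triples remove the polynomial dependence on $K$, at the rate $T^{5/7}$. A pooled ranking gives the full-information rate. We leave open the exact exponents for $m\ge4$, the optimal dependence on $N$ for triples, and an efficient probe for triples.

## A Proof of Lemma 1

Consider a phase with $\epsilon\ge\epsilon_0$. Each call fails with conditional probability at most $0.01$. By the Azuma–Hoeffding inequality, more than $R/4$ calls fail with probability at most $e^{-R/9}\le\delta$.

Each call multiplies $\sum_i2^{b_i}$ by at most $1.01$. Hence every arm ends the phase with
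$$b_i\le\log_2K+0.015R<R/4.$$
A successful call either increments $b_i$ or gives a midpoint within $\epsilon/2$ of $\mu_i$. So, with probability at least $1-\delta$, more than half of each arm's midpoints are this accurate. Then $|\hat\mu_i-\mu_i|\le\epsilon/2$ for all active arms, and we call the phase *clean*.

While all earlier phases are clean, an optimal arm is active and every active arm has gap at most $4\epsilon$. The initial run of clean phases therefore costs at most
$$\sum_{\epsilon\ge\epsilon_*}4\epsilon\cdot\frac{R\kappa}{\epsilon^2}\le C\kappa\sum_{\epsilon\ge\epsilon_*}\frac{\log K+\log(\epsilon/\epsilon_*)}{\epsilon}\le CT\epsilon_*.$$

If this run ends at scale $\epsilon$, all later pulls together cost at most $4T\epsilon$. Either $\epsilon<\max\{\epsilon_0,\epsilon_*\}$, or an event of probability at most $\delta$ has occurred. The second case contributes at most $\sum_{\epsilon\ge\epsilon_*}4T\epsilon(\epsilon_*/\epsilon)^2\le8T\epsilon_*$. ∎

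## B Proof of Theorem 1

Sections B.1–B.5 prove Lemma 2. Write $x\lessapprox y$ for $x\le C\Lambda^Cy$. We may assume $n\ge C\Lambda^2$, since otherwise the width bound follows from $|J_i|\le1$. The coverage argument in B.2 holds for every $n$.

### B.1 Notation and Spectral Bounds

For $f\in L^2(\pi)$, let $G_f=\sum_j\pi_jf(j)G_j$. Let $G_\pi=\sum_j\pi_jG_j$ and $P=F_\pi$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm, and $\mathbb E_i$ for the average over $i\sim\pi$.

The letter $k$ denotes a power of two. Choose nested partitions $\mathcal P_k$ of $[0,1]$ into $k$ intervals of $P$-mass $1/k$. Let $\mathsf E_k$ be conditional expectation on $\mathcal P_k$ under $P$.

Since $n\le T$, every $G\in\mathcal F$ satisfies
$$\Big|\,\|G_f\|_{G_\pi}^2-\langle f,\Gamma f\rangle_\pi\Big|\le2n^{-2}\|f\|_{L^1(\pi)}^2.\tag{2}$$

Approximate each $\bar F_i$ by a constant on each of $k$ intervals of equal $\bar F_\pi$-mass. The squared $L^2(\bar F_\pi)$ error is at most $\sum_I\bar F_i(I)^2/(4k)\le1/(4k)$. The approximations lie in one $k$-dimensional space, so
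$$\sum_{a>k}\lambda_a\le\frac1{4k}.$$
Together with $\lambda_1\le1$, this gives $\lambda_D\le D^{-2}$ for each block. By (2) and $D\le n$,
$$\|F_f\|_P^2\le3D^{-2}\|f\|_\pi^2\qquad\text{for }f\in\operatorname{span}\{e_a:D\le a<2D\}.\tag{3}$$

### B.2 Good Event

By Lemma 4 in Appendix E and a union bound, $F\in\mathcal C$ with probability at least $0.99$. On this event every $J_i$ contains $\mu_i$. Fix any $G\in\mathcal C$ and put $Q=G_\pi$. The rest of the argument is deterministic.

Let $w$ be $1$ or some $w_{i,D}$, with its design. Define the measure $\nu=F[w^2]+G[w^2]+\hat F[w^2]$. For every interval $I$,
$$|G[w](I)-F[w](I)|^2\le\frac{C\Lambda}n\nu(I),\qquad \nu(I)\le C\Big(F[w^2](I)+\frac{\Lambda\|w\|_\infty^2}n\Big).\tag{4}$$
The first bound follows from (1) for $w$. The second follows from (1) for $w^2$, because $|x-y|^2\le u(x+y)$ implies $x\le3y+u$ for nonnegative $x,y,u$.

Let $L$ be the largest power of two that is at most $cn/\Lambda$, with $c$ small. Taking $w=1$ in (4) gives
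$$|Q(I)-P(I)|\le\tfrac12P(I)\sqrt{k/L}\qquad(I\in\mathcal P_k,\ k\le L).\tag{5}$$

For a continuous function $g$, let $\operatorname{osc}_Ig=\sup_Ig-\inf_Ig$, and define the seminorm
$$\|g\|_*=\max_{k\le L}\Big(\sum_{I\in\mathcal P_k}(\operatorname{osc}_Ig)^2\Big)^{1/2}.$$
For $k\le L$ we have $\|g-\mathsf E_kg\|_P\le\|g\|_*/\sqrt k$.

**Lemma 3** (Change of measure). *Every continuous $g$ satisfies*
$$\big|\,\|g\|_Q^2-\|g\|_P^2\big|\lessapprox\frac{\|g\|_P\|g\|_*}{\sqrt n}+\frac{\|g\|_*^2}n.$$
*In particular, $\|g\|_Q^2\lessapprox\|g\|_P^2+\|g\|_*^2/n$.*

*Proof.* Put $g_k=\mathsf E_kg$ and write
$$g^2=g_1^2+\sum_{k<L}(g_{2k}^2-g_k^2)+(g^2-g_L^2).$$
The constant $g_1^2$ integrates to zero against $Q-P$. By (5) and Cauchy–Schwarz, each middle term contributes at most
$$\sqrt{k/L}\,\|g_{2k}-g_k\|_P\,\|g_{2k}+g_k\|_P\le2\|g\|_*\|g\|_P/\sqrt L.$$
On $I\in\mathcal P_L$ we have $|g^2-g_L^2|\le2|g_L|\operatorname{osc}_Ig+(\operatorname{osc}_Ig)^2$ and $(P+Q)(I)\le3/L$. The last term therefore contributes at most $6\|g\|_P\|g\|_*/\sqrt L+3\|g\|_*^2/L$. ∎

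### B.3 Typical Arms

Let $k_0$ be the smallest power of two that is at least $1/\rho(n)$. Then $n^{2/7}\le k_0\le2n^{3/8}\le L$. For $I\in\mathcal P_{k_0}$, let $\tau_I$ be the total Lebesgue length of $I$ and its neighbors. Thus $\sum_I\tau_I\le3$.

Call a block *intermediate* if $n^{1/3}<D\le n^{5/7}$. For such a block, let $k_D$ be the largest power of two that is at most $D^{3/4}n^{-1/4}$. Then $1\le k_D\le k_0$. For $I\in\mathcal P_{k_0}$, let $I^D$ be the cell of $\mathcal P_{k_D}$ containing it.

Put $v_{i,D}=F[w_{i,D}^2]$. We have the following bounds on averages, the last for intermediate blocks:
$$
\begin{aligned}
&\mathbb E_i\,\ell_D(i)\le D, &&\mathbb E_i\textstyle\sum_{a\ge2n}\lambda_ae_a(i)^2\le1/n,\\
&\mathbb E_i\|F_{i,D}\|_P^2\le3/D, &&\mathbb E_i\|\mathsf E_kF_{i,D}\|_P^2\le3k/D^2,\\
&\mathbb E_i\textstyle\sum_{I\in\mathcal P_k}F_{i,D}(I)^2\le1, &&\mathbb E_i\textstyle\sum_{I\in\mathcal P_{k_0}}\tau_IF_i(I)\le3/k_0,\\
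&\mathbb E_i\textstyle\sum_{I\in\mathcal P_{k_0}}\tau_Iv_{i,D}(I^D)\le6D/k_D.
\end{aligned}\tag{6}
$$

They are justified as follows.

- The first line uses orthonormality and the eigenvalue bound.
- For the second line, write $F_{i,D}=\sum_ae_a(i)F_{e_a}$, summing over the block, and apply (3). For a unit vector $\phi\in L^2(P)$, (3) also gives $\sum_a\langle F_{e_a},\phi\rangle_P^2\le3/D^2$ by duality. Sum this over an orthonormal basis of the range of $\mathsf E_k$.
- For the third line, the vector $(F_{i,D}(I))_i$ is an orthogonal projection of $(F_i(I))_i$, and $\sum_IF_i(I)^2\le1$. Also $\mathbb E_iF_i=P$.
- For the last line, $\mathbb E_iv_{i,D}=\sum_j\pi_j^2\ell_D(j)F_j/\pi_j^D\le2DP$ as measures.

Call $i$ *typical* if every quantity in (6), for every block and every $k\le n^2$, is at most $C\Lambda^2$ times the stated bound on its average. There are $O(\Lambda^2)$ conditions. By Markov's inequality, the typical arms have $\pi$-mass at least $0.99$.

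Typicality does not depend on $G$. It therefore suffices to show that $|\mu_i(G)-\mu_i(F)|\lessapprox\rho(n)$ for each typical $i$.

### B.4 The Error in One Block

Fix a typical arm $i$ and a block $D$. Write $r=F_{i,D}$ and $h=h_D=G_{i,D}-F_{i,D}$.

**Oscillation of $h$.** Since $|\Pi_D(i,j)|^2\le\ell_D(i)\ell_D(j)$, the design gives $\|w_{i,D}\|_\infty^2\le D\ell_D(i)\lessapprox D^2$. Also $v_{i,D}([0,1])\le2\ell_D(i)\lessapprox D$.

Sum the first bound of (4) over disjoint cells, and bound $\nu([0,1])$ by the second. As $h(0)=0$, this gives
$$\|h\|_\infty\le\|h\|_*\lessapprox\sqrt{D/n}.\tag{7}$$
On a single interval $I$, (4) gives
$$\operatorname{osc}_Ih\lessapprox\sqrt{v_{i,D}(I)/n}+D/n.\tag{8}$$

**Oscillation of $r$.** We use the dyadic argument of Rademacher and Menshov. Any interval is a union of at most two cells from each $\mathcal P_k$ with $k\le n^2$, and at most two pieces $I'$ with $P(I')\le n^{-2}$. For such a piece, Cauchy–Schwarz gives
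$$r(I')^2\le\ell_D(i)\sum_j\pi_jF_j(I')^2\le\ell_D(i)/n^2.$$
Minkowski's inequality then yields
$$\|r\|_*\le2\sum_{k\le n^2}\Big(\sum_{I\in\mathcal P_k}r(I)^2\Big)^{1/2}+\frac{2\sqrt{L\,\ell_D(i)}}n\lessapprox1.\tag{9}$$

**The inner product.** Decompose $h$ and $r$ orthogonally along the partitions. By (7), (9) and typicality,
$$
\begin{aligned}
|\langle h,r\rangle_P|&\le\|h\|_\infty\|\mathsf E_1r\|_P+\sum_{k<L}\|h-\mathsf E_kh\|_P\|\mathsf E_{2k}r\|_P+\frac{\|h\|_*\|r\|_*}L\\
&\lessapprox\sqrt{\frac Dn}\Big(\frac1D+\sum_{k<L}\frac1{\sqrt k}\cdot\frac{\sqrt k}D+\frac1n\Big)\lessapprox\frac1{\sqrt{nD}}.
\end{aligned}
$$

**Using the offline norm.** Apply (2) with $f=\Pi_D(i,\cdot)$ to both $F$ and $G$:
$$\big|\,\|r+h\|_Q^2-\|r\|_P^2\big|\le4\ell_D(i)/n^2\lessapprox1/n.$$
Now apply Lemma 3 to $r+h$. We have $\|r+h\|_*\lessapprox1$ and $\|r\|_P\lessapprox D^{-1/2}$, so
$$\|h\|_P^2=\|r+h\|_P^2-\|r\|_P^2-2\langle h,r\rangle_P\lessapprox\frac{D^{-1/2}+\|h\|_P}{\sqrt n}+\frac1n+\frac1{\sqrt{nD}}.$$
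Since $D\le n$, solving this quadratic inequality gives $\|h\|_P^2\lessapprox(nD)^{-1/2}$. Lemma 3 transfers the bound to $Q$:
$$\|h_D\|_Q\lessapprox(nD)^{-1/4}.\tag{10}$$

**The tail.** Put $G_{i,\rm tail}=G_i-\sum_DG_{i,D}$, which vanishes unless $|\mathcal A|\ge2n$. It equals $G_f$ for
$$f=\sum_{a\ge2n}e_a(i)e_a=\mathbf 1_{\{i\}}/\pi_i-\sum_D\Pi_D(i,\cdot).$$
Typicality gives $\langle f,\Gamma f\rangle_\pi\lessapprox1/n$ and $\|f\|_{L^1(\pi)}\le1+\sum_D\sqrt{\ell_D(i)}\lessapprox\sqrt n$. By (2), both $\|G_{i,\rm tail}\|_Q^2$ and $\|F_{i,\rm tail}\|_P^2$ are $\lessapprox1/n$.

Moreover, $\|F_{i,\rm tail}\|_*\lessapprox1$, by (9) and $\|F_i\|_*\le1$. Lemma 3 now shows that $h_{\rm tail}=G_{i,\rm tail}-F_{i,\rm tail}$ satisfies
$$\|h_{\rm tail}\|_Q\lessapprox n^{-1/2}.\tag{11}$$

### B.5 From Blocks to Means

The mean is an integral against Lebesgue measure, which may be very different from $Q$. We pass between them using monotonicity.

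Let $H=G_i-F_i=\sum_Dh_D+h_{\rm tail}$, and let $\operatorname{av}_I$ denote the average over $I$ under $Q$. Suppose $t\in I\in\mathcal P_{k_0}$ and $I'$ is the next cell. For $y\in I'$ we have $G_i(t)\le G_i(y)$, so
$$H(t)\le\operatorname{av}_{I'}H+F_i(I\cup I').$$
In the last cell, $H(t)\le1-F_i(t)\le F_i(I)$. Lower bounds follow in the same way from the preceding cell. Integrating over $t$ gives
$$|\mu_i(G)-\mu_i(F)|\le\sum_I\tau_IF_i(I)+\sum_I\tau_I|\operatorname{av}_IH|.$$
The first sum is $\lessapprox1/k_0\le\rho(n)$. We bound the second block by block. Note that $D^{1/8}n^{-3/8}\le\rho(n)$ whenever $D\le n^{5/7}$, since $D\le K$.

**Case 1: $D\le n^{1/3}$.** By (7), the contribution is $\lessapprox\sqrt{D/n}\le D^{1/8}n^{-3/8}$.

**Case 2: $D$ is intermediate.** By (5), $Q(I^D)\ge1/(2k_D)$. Hence
$$|\operatorname{av}_Ih_D|\le|\operatorname{av}_{I^D}h_D|+\operatorname{osc}_{I^D}h_D\le\sqrt{2k_D}\,\|h_D\|_Q+\operatorname{osc}_{I^D}h_D.$$
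By (8), (10), typicality and Cauchy–Schwarz, the contribution is
$$\lessapprox\frac{\sqrt{k_D}}{(nD)^{1/4}}+\sqrt{\frac D{nk_D}}+\frac Dn\le CD^{1/8}n^{-3/8}.$$

**Case 3: $D>n^{5/7}$, or the tail.** These terms occur only if $K>n^{5/7}$, and then $\rho(n)=n^{-2/7}$. By (10) and (11), each satisfies
$$|\operatorname{av}_Ih|\le\sqrt{2k_0}\,\|h\|_Q\lessapprox n^{1/7}n^{-3/7}=\rho(n).$$

There are $O(\Lambda)$ blocks, which proves Lemma 2. ∎

### B.6 Completing the Proof

By Hoeffding's inequality, $\Pr(F\notin\mathcal F)\le2K^3e^{-2N/T^4}\le1/T$. This event contributes at most one to the regret.

Suppose $F\in\mathcal F$ and $\epsilon\in[\epsilon_*,1]$. The chosen $n$ satisfies $n\le2T(B\rho(T)/\epsilon)^2\le T$. Since $\sqrt n\,\rho(n)$ is increasing,
$$B\rho(n)\le B\rho(T)\sqrt{T/n}\le\epsilon.$$
By Lemma 2, the probe succeeds with probability at least $0.99$. It makes at most $n\log_2(4T)\le\kappa/\epsilon^2$ pulls. Lemma 1 with $\epsilon_0=0$ gives $\mathrm{Reg}(T)\lessapprox T\rho(T)$. ∎

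## C Proof of Theorem 2

We construct finitely many instances on a bounded interval, and then map that interval to $[0,1]$ by one increasing homeomorphism. The map preserves rankings and KL divergences.

As it approaches the step function $\mathbf 1\{z>1/2\}$, the mean of arm $i$ approaches $1-F_i(1/2)$, by dominated convergence. We may therefore compute gaps from these values, at the cost of a factor of two. Each part then uses Lemma 5 of Appendix E.

For parts (a) and (b), let $\psi(z)=\cos4\pi z-\cos2\pi z$ on $[0,1]$, and let $\psi=0$ elsewhere. This function is continuous, and
$$\psi(\tfrac12)=2,\qquad|\psi'|\le6\pi,\qquad\int\psi=\int z\psi=0,\qquad\int\psi^2=1.$$

### C.1 Pairs

In $F^0$, all arms are uniform on $[0,1]$. In $F^\theta$, arm $\theta$ instead has distribution function $z-\epsilon\psi(z)$. Since $\int\psi=0$, every win probability remains $1/2$.

The gap is $2\epsilon$, and one pull of arm $\theta$ has KL divergence at most $C\epsilon^2$. Apply Lemma 5 with $M=K$ and $\epsilon=c\min\{1,\sqrt{K/T}\}$. Since also $\int z\psi=0$, rankings of three distinct arms are unchanged, which proves Remark 3. ∎

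### C.2 Triples

Triples detect $\int\psi^2$. We conceal this quantity by shrinking a second copy of $\psi$, placed where the other arms have little mass. Set
$$M=\min\{K,\lceil2T^{5/7}\rceil\},\qquad s=\tfrac14\min\{1,T^{1/4}M^{-3/4}\},\qquad\epsilon=c_0\sqrt{sM/T},$$
where $c_0$ is small. Put $b=\frac12-s$ and $a=\frac1{100}$. Since $M\le3T^{5/7}$,
$$\epsilon/s\le Cc_0,\qquad Ms\epsilon^2\le c_0^2\sqrt{M/T}.\tag{12}$$

**The instances.** Arms $i>M$ are uniform on $[-1,0]$. In $F^0$, arm $i\le M$ starts as the sum of three uniform measures:

- mass $s$ on $[0,1]$;
- mass $b$ on $[1,M+1]$;
- mass $1/2$ on $[i,i+1]$.

We then add $a\psi(z-i)$ to its distribution function. For $\theta\le M$, the instance $F^\theta$ changes only arm $\theta$:
$$F_\theta^\theta(z)=F_\theta^0(z)-\epsilon\psi(z)+(a'-a)\psi(z-\theta),\qquad a'=\sqrt{a^2-Ms\epsilon^2/b}.$$
By (12), $a'$ is well defined. Both densities of arm $\theta$ are at least $s/2$ on $[0,1]$ and at least $1/4$ on $[\theta,\theta+1]$.

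**The logs have the same law.** Since $\Pr(X_i<X_l<X_j)=\int F_i(1-F_j)\,dF_l$, it suffices to preserve all the integrals $\int F_i\,dF_l$ and $\int F_iF_j\,dF_l$.

First let $l\ne\theta$. On each of the two modified intervals, $dF_l$ has constant density, and every $F_j$ with $j\ne\theta$ is affine. Integrals linear in $F_\theta$ are unchanged, because $\psi$ is orthogonal to affine functions. The remaining integral $\int F_\theta^2\,dF_l$ is unaffected if $l>M$. If $l\le M$, it changes by
$$s\epsilon^2+\frac bM(a'^2-a^2)=0.$$

For $l=\theta$, integration by parts expresses each integral through those just treated. The exceptions are $\int F_\theta\,dF_\theta=1/2$ and $\int F_\theta^2\,dF_\theta=1/3$, which are constant.

**The regret.** In $F^\theta$, arm $\theta$ is best by at least $2\epsilon$. Bound KL divergence by $\chi^2$ divergence and use (12):
$$\mathrm{KL}(F_\theta^0\|F_\theta^\theta)\le C\big(\epsilon^2/s+(a-a')^2\big)\le Cc_0^2M/T.$$
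Lemma 5 gives regret at least
$$cT\epsilon\ge c\min\{\sqrt{MT},\,M^{1/8}T^{5/8}\}.$$
Substituting $M$ proves part (b). ∎

### C.3 Any Fixed Length

We use a maximal-rank argument of the kind familiar in geometric control (Krener, 1974). Fix $K$ and $m$.

A positive stochastic $K\times p$ matrix $W$ defines an instance that is uniform within each of $p$ consecutive cells, with masses given by $W$. Let $\Sigma_p(W)$ be its vector of ranking probabilities of lengths at most $m$. This map is polynomial. Choose $(p,W^0)$ to maximize the rank of its derivative over all $p$ and $W$, and call this rank $d$.

Choose a continuous function $\psi_m$ that is linear on each of $q$ equal cells of $[0,1]$. We require that it vanish at $0$ and $1$, equal $1$ at $1/2$, and be orthogonal to all polynomials of degree below $m$. To obtain it, correct a hat function at $1/2$ by a combination of $m$ disjointly supported hats elsewhere. Their moment vectors are independent, since a polynomial orthogonal to all of them has $m$ zeros.

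Let $F^0$ put half of each arm's mass on $[-1,0]$ according to $W^0$, and half uniformly on $[0,1]$. This instance has $p+q$ cells. If $W^0$ is replaced by $W$, then
$$\Pr(X_{i_1}<\dots<X_{i_l})=2^{-l}\sum_{j=0}^l\frac{\Sigma_p(W)_{i_1\dots i_j}}{(l-j)!},$$
where the empty ranking has probability one. This is an invertible triangular affine function of $\Sigma_p(W)$.

Hence $\Sigma_{p+q}$ has rank at least $d$ at $F^0$. By maximality, its rank is constant nearby. The constant rank theorem shows that its level set through $F^0$ is locally a smooth manifold, whose tangent space is the kernel of the derivative.

Consider the direction that adds $-\psi_m$ to $F_\theta^0$. The derivative of a ranking probability in this direction is a sum of terms $-\int\phi\,d\psi_m$. Here $\phi(z)$ is the conditional probability of the ranking given that one outcome equals $z$. On $[0,1]$ it is a polynomial of degree below $m$, so each term vanishes after integration by parts.

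The level set therefore contains instances $F^\theta$ that differ from $F^0$ by $\epsilon$ times this direction, plus $O_{K,m}(\epsilon^2)$ in each cell mass. For small $\epsilon$, arm $\theta$ is best by at least $\epsilon/2$. One pull has KL divergence at most $C_m\epsilon^2$ for arm $\theta$, and $O_{K,m}(\epsilon^4)$ for any other arm.

Take $\epsilon=c_m\sqrt{K/T}$. Since $T\epsilon^4\to0$, Lemma 5 applies with $M=K$ for all large $T$. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

Let $\hat F_i$ be the unobserved empirical distribution function of arm $i$'s offline outcomes. Put $\zeta=\max_i\|\hat F_i-F_i\|_\infty$. Lemma 6 and a union bound give
$$\mathbb E\zeta\le V+C\sqrt{\log K/N}.$$

For each $t$, the outcomes of value at most $t$ form an initial segment of the ranking. So there is a single index $k(t)$ with $\hat F_i(t)=S_i(k(t))$ for all $i$.

Condition on the offline outcomes, and suppose $\eta\ge\zeta$. By Lemma 6, $\|\tilde F-\sum_i\pi_iF_i\|_\infty\le\eta$ with probability at least $0.99$. On this event $k^-(t)\le k(t)\le k^+(t)$ for all $t$. Every $S_i$ is nondecreasing, so every $J_i$ contains $\mu_i$. Moreover,
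$$\sum_i\pi_i|J_i|=2\eta+\int_0^1\sum_i\pi_i\big(S_i(k^+(t))-S_i(k^-(t))\big)\,dt\le6\eta=\frac\epsilon{100}.$$
By Markov's inequality, the probe succeeds. Apply Lemma 1 with $\epsilon_0=600\zeta$ and take expectations.

This proves (a). The argument does not use continuity, so it also proves the upper bound in (c). ∎

### D.2 Lower Bounds

**Sample size and bias.** Use the instances of C.1. With $\epsilon=c\min\{1,\sqrt{K/T},N^{-1/2}\}$, the offline outcomes have KL divergence at most $CN\epsilon^2\le1/32$. With $\epsilon=c\min\{1,\sqrt{K/T},V\}$, we may draw every log from $F^0$. In both cases Lemma 5 gives regret at least $cT\epsilon$.

**The term $\sqrt T$.** On $[0,1]$, let $F_1(z)=z$ and $F_2(z)=z+\sin(2\pi z)/(4\pi)$. Place the other arms below zero. Define two instances by
$$F_i^\pm(z)=F_i\big(z\pm\epsilon z(1-z)\big),\qquad i=1,2.$$
They differ by a common increasing map, so their logs have the same law.

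After the rescaling of Appendix C, they have different best arms, with gaps of order $\epsilon$. One pull has KL divergence $O(\epsilon^2)$. For $\epsilon=c/\sqrt T$, Pinsker's inequality bounds the total variation distance between the histories by $1/2$. The regret is therefore at least $c\sqrt T$ on one instance. Together with the previous paragraph, this proves (b).

**The factor $\sqrt{\log K}$ in (c).** Divide the quality scale into consecutive cells
$$U_0,\ Y_1,\dots,Y_K,\ U_1,\ Z_K,\dots,Z_1,\ U_2.$$
Arm $i$ has mass $\epsilon$ on each of $Y_i$ and $Z_i$, and mass $(1-2\epsilon)/3$ on each $U_j$. In instance $\theta$, the reward jumps from $0$ to $1/2$ at the start of $Y_\theta$, and from $1/2$ to $1$ at the start of $Z_\theta$.

The law of the log does not depend on $\theta$. Up to a common constant,
$$\mu_i=\tfrac\epsilon2\big(\mathbf 1\{i\ge\theta\}+\mathbf 1\{i\le\theta\}\big),$$
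so arm $\theta$ is best by $\epsilon/2$.

Every reward law has KL divergence $O(\epsilon^2)$ from the uniform law on $\{0,\frac12,1\}$. Take $\theta$ uniform and $\epsilon=c\min\{1,\sqrt{\log K/T}\}$. The mutual information between $\theta$ and the history is then at most $\frac14\log K$. For $K\ge16$, Fano's inequality gives $\Pr(A(t)=\theta)\le1/2$ in every round, so the regret is at least $T\epsilon/4$. For $K<16$, use (b). ∎

## E Useful Lemmas

The results in this section are standard. The first uses Vapnik–Chervonenkis symmetrization, and the second follows Auer et al. (2002).

**Lemma 4.** *For fixed $(p,w)$ and $\Lambda\ge4$, the true instance fails (1) with probability at most $4(2n+1)^2e^{-(\sqrt\Lambda-2)^2/16}$.*

*Proof.* Suppose (1) fails on $I$. Draw an independent second sample, marked by primes, and evaluate all quantities at $I$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ we have both
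$$|\hat F'[w]-F[w]|\le2\sqrt{F[w^2]/n}\qquad\text{and}\qquad\hat F'[w^2]\le4F[w^2].$$
In that case,
$$|\hat F[w]-\hat F'[w]|>\tfrac12(\sqrt\Lambda-2)\sqrt{(\hat F[w^2]+\hat F'[w^2])/n}.$$
Randomly swapping corresponding observations of the two samples leaves the right side unchanged. By Hoeffding's inequality, the last display then holds with probability at most $2e^{-(\sqrt\Lambda-2)^2/16}$ for a fixed $I$. Intervals cut at most $(2n+1)^2$ subsets from the two samples, and a union bound finishes the proof. ∎

**Lemma 5.** *Let $M\ge2$. Let $\mathbb P_0,\dots,\mathbb P_M$ be the joint laws of the log and the online history under instances $F^0,\dots,F^M$. Let $T_\theta$ count the pulls of arm $\theta$. Suppose that, for each $\theta\in[M]$, arm $\theta$ is best by at least $\Delta$ in $F^\theta$, and*
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac1{32}+\frac M{32T}\mathbb E_0T_\theta.$$
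*Then the regret is at least $T\Delta/4$ on some $F^\theta$.*

*Proof.* Pinsker's and Jensen's inequalities give
$$\frac1M\sum_\theta\frac{\mathbb E_\theta T_\theta}T\le\frac1M+\sqrt{\frac1{32}}\le\frac34.\qquad∎$$

In each application, the KL hypothesis follows from the chain rule: add the divergence of the log to the expected sum of the divergences of the pulls.

**Lemma 6** (Massart, 1990). *Let $\hat G$ be the empirical distribution function of $n$ independent samples from any distribution function $G$. For every $u>0$,*
$$\Pr\big(\|\hat G-G\|_\infty>u\big)\le2e^{-2nu^2}.$$
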